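# Divergence of Well-Behaved Modular Argumentation Semantics beyond Sum and beyond Discrete Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Mossakowski and Neuhaus proved that every well-behaved modular semantics that aggregates by *sum* diverges on some bipolar weighted argumentation graph. The usual remedy is to iterate with smaller steps or in continuous time, and it has been open whether the continuous versions always converge. We strengthen the theorem in two directions, for domains that contain a positive degree. First, *sum* can be replaced by the *Franklin* characteristic, which says that an attacker and a supporter of equal degree cancel. Second, if the semantics satisfies Franklin and has a compact domain, or if it uses *sum*, then a single graph makes it diverge for every step size and also in continuous time. Franklin cannot be dropped: all the other optional characteristics together are compatible with convergence on all graphs. We also give explicit divergent graphs for the continuous quadratic energy, DF-QuAD and Euler-based semantics. For every step size and in continuous time, the least indegree that permits divergence is 2 for quadratic energy semantics and 5 for Euler-based semantics.

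## 1 Introduction

Dung's argumentation graphs [3] record which arguments attack which. Bipolar weighted graphs add a support relation and an initial weight for each argument, and an acceptability semantics turns these data into acceptability degrees [2, 11]. Most such semantics are *modular* in the sense of Mossakowski and Neuhaus [6]: one function aggregates the degrees of an argument's parents, and a second lets the result act on the initial weight. On a cyclic graph this update is repeated, and the degrees are defined as the limit.

The main theorem of [6] says that, for a well-behaved modular semantics based on *sum*, there is always a graph on which this limit does not exist. It leaves two ways out. One could keep the cancellation of attacks against supports but use a different aggregation function. Or one could keep *sum* and approach the limit more carefully, with small steps or with Potyka's differential equation [7, 9].

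The second way has worked well in practice. Potyka conjectured that his continuous quadratic energy model always converges [8], convergence in continuous time is posed as an open question in [6], and [14] reports that continuous time resolves all known cases of divergence.

We obtain the following results for well-behaved modular semantics whose domain contains a positive degree.

- Every such semantics that satisfies *Franklin* diverges on some graph. If, in addition, its domain is compact or it uses *sum*, then one graph makes it diverge for all step sizes and in continuous time (Theorem 6). No differentiability or Lipschitz condition is assumed.
- There is such a semantics that satisfies every optional characteristic of [6] except Franklin and converges on all graphs (Theorem 1). So Franklin is the only obstruction among these characteristics.

We also treat three specific semantics (Theorem 2). A graph with 20 arguments refutes Potyka's conjecture, and a graph with 21 arguments makes continuous DF-QuAD diverge. Euler-based semantics diverges at indegree 5, the case left undecided in [6].

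Sections 2 and 3 introduce the basic notions and the characteristics. Sections 4 and 5 treat convergence and divergence. Section 6 discusses related work, and Section 7 concludes. The longest proof is in the appendix.

## 2 Basic Concepts

We use the framework of [6]. Degrees lie in an interval $\mathbb D\subseteq\mathbb R$ containing $0$. Throughout, $\mathbb D$ also contains a positive number, as do all the specific domains in [6].

**Definition 1 (Argumentation Graph).** A weighted attack/support argumentation graph (WASA) is a pair $\langle G,w\rangle$ with $G\in\{-1,0,1\}^{n\times n}$ and $w\in\mathbb D^n$. Argument $j$ supports $i$ if $G_{ij}=1$ and attacks $i$ if $G_{ij}=-1$. In both cases it is a *parent* of $i$. The *indegree* of the WASA is the largest number of parents of an argument.

**Definition 2 (Modular Semantics).** A modular semantics $(\mathbb D,\alpha,\iota)$ has an aggregation function $\alpha:\{-1,0,1\}^n\times\mathbb D^n\to\mathbb R$, for every $n$, and an influence function $\iota:\mathbb R\times\mathbb D\to\mathbb D$. Given degrees $d\in\mathbb D^n$, the *target* of argument $i$ is
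$$F(d)_i=\iota(\alpha(G_i,d),w_i),$$
where $G_i$ is the $i$-th row of $G$.

**Definition 3 (Runs).** The *run with step size* $h\in(0,1]$ is the sequence
$$f^0=w,\qquad f^{k+1}=(1-h)f^k+hF(f^k).$$
A *continuous run* is a solution $f:[0,\infty)\to\mathbb D^n$ of
$$f(0)=w,\qquad \dot f=F(f)-f.$$
A run *converges* if it has a limit in $\mathbb D^n$, and *diverges* otherwise. A WASA is *totally divergent* if none of its runs converges.

The run with $h=1$ is the iteration of [6]; we call it the *standard run*. Continuous runs define the continuous semantics of [7, 9]. If the differential equation has several solutions, our results apply to each of them. When $F$ is continuous, the limit of a convergent run is a fixpoint of $F$.

**Example 1.** The aggregation function *sum* is $\alpha(g,d)=\sum_jg_jd_j$.

- *Euler-based semantics* [2] uses *sum* on $[0,1)$ with $\iota(s,w)=1-\frac{1-w^2}{1+we^s}$.
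- *Quadratic energy semantics* [7] uses *sum* on $[0,1]$, with $\iota(s,w)=\frac{w}{1+s^2}$ for $s\le0$ and $\iota(s,w)=1-\frac{1-w}{1+s^2}$ for $s\ge0$.
- *DF-QuAD* [11] uses $\alpha(g,d)=\prod_{g_j=-1}(1-d_j)-\prod_{g_j=1}(1-d_j)$ on $[0,1]$, with $\iota(s,w)=w+ws$ for $-1\le s\le0$ and $\iota(s,w)=w+(1-w)s$ for $0\le s\le1$.

## 3 Characteristics of Acceptability Semantics

### 3.1 Essential Characteristics

A modular semantics is *well-behaved* [6] if it satisfies the following conditions.

- $\iota$ is continuous and $\iota(0,w)=w$. It is strictly increasing in each variable, except that two values may both equal $\min\mathbb D$ or both equal $\max\mathbb D$.
- $\alpha$ depends only on the multiset $P$ of the supporters' degrees and the multiset $Q$ of the attackers' degrees (*anonymity* and *independence*). We also write it as $\alpha(P;Q)$.
- $\alpha(\emptyset;\emptyset)=0$ (*stability*), and $\alpha$ is continuous in the degrees.
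- $\alpha$ is non-decreasing in the supporters' degrees and non-increasing in the attackers' degrees (*reinforcement*).
- For $d\ge0$, $\alpha(g,d)$ is non-decreasing in $g$ (*parent monotonicity*) and ignores parents of degree $0$ (*neutrality*).
- For $d\ge0$, if the attackers can be matched injectively to supporters of at least the same degree, then $\alpha\ge0$. The inequality is strict if some matched supporter is strictly stronger or some unmatched supporter has positive degree (*strengthening*). The dual condition holds as well (*weakening*).

We use two conventions when constructing graphs. A *constant* is an argument without parents; it keeps its initial weight in every run. Further, we may list an argument several times as a parent of another one, even in both roles. To obtain a WASA from such a description, replace each argument by sufficiently many copies with the same weight and the same parents, and use distinct copies for repeated entries. Copies have equal targets, and hence equal degrees throughout every run. We use the same letter for an argument and its current degree.

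### 3.2 Optional Characteristics

The optional characteristics of [6] are these.

- *Compactness*: $\mathbb D$ has a minimum and a maximum.
- *Resilience*: $\iota(s,w)$ equals $\min\mathbb D$ or $\max\mathbb D$ only if $w$ has that value.
- *Stickiness* (min and max): $\iota(s,w)=w$ for $w=\min\mathbb D$, respectively $w=\max\mathbb D$.
- *Counting*: if $d\ge0$ and $d_k>0$, then $\alpha(g,d)$ is strictly increasing in $g_k$. (The formula in [6] omits $d_k>0$, which is needed for consistency with neutrality.)
- *Symmetry*: $\alpha(g,d)=\alpha(-g,-d)$.
- *Franklin*: removing a supporter and an attacker of equal degree does not change $\alpha$.

### 3.3 Profiles

For real $u,v$, let $\chi(u,v)=\mathbf 1_{(-\infty,u)}-\mathbf 1_{(-\infty,v)}$, a function on $\mathbb R$. It is non-decreasing in $u$ and non-increasing in $v$, and
$$\chi(v,u)=-\chi(u,v),\qquad \chi(u,v)+\chi(v,z)=\chi(u,z).$$
Suppose that an argument has supporters of degrees $u_1,\dots,u_k$ and equally many attackers of degrees $v_1,\dots,v_k$. Its *profile* is $\nu=\sum_j\chi(u_j,v_j)$. Thus $\nu(\tau)$ is the number of supporters above $\tau$ minus the number of attackers above $\tau$.

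We often specify parents by writing down a profile. Addition then means joining lists of parents, and negation means exchanging supporters and attackers.

**Lemma 1.** *Consider a well-behaved modular semantics satisfying Franklin, and arguments with equally many supporters and attackers.*

1. *The aggregate is a function $\alpha[\nu]$ of the profile. We have $\alpha[0]=0$, and $\nu\le\nu'$ implies $\alpha[\nu]\le\alpha[\nu']$.*
2. *If $u,v\in\mathbb D$, $u>v$ and $u>0$, then $\alpha[\chi(u,v)]>0>\alpha[\chi(v,u)]$.*

**Proof.** Let $(P;Q)$ and $(P';Q')$ have profiles $\nu\le\nu'$. The multisets $P\uplus Q'$ and $P'\uplus Q$ have the same size, and above any threshold the second has at least as many elements as the first. After sorting, the second therefore dominates the first entrywise. Franklin and reinforcement give
$$\alpha(P;Q)=\alpha(P\uplus Q';Q\uplus Q')\le\alpha(P'\uplus Q;Q\uplus Q')=\alpha(P';Q').$$
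Together with stability, this proves the first claim. For the second, apply strengthening and weakening to $u$ and $\max(v,0)$, and then use reinforcement. ∎

**Example 2.** On $[0,1]$, put $\alpha(P;Q)=\int_0^1\tanh(\nu(\tau))\,d\tau$, where $\nu(\tau)$ is the above difference of counts, now for arbitrary $P$ and $Q$. This function satisfies the essential characteristics and Franklin. With $k$ supporters of degree $u$ and $k$ attackers of degree $v$, its value is $\tanh(k)(u-v)$. Copying parents therefore does not amplify differences. The divergence proof in [6] relies on such amplification, so Franklin needs a different construction.

## 4 Convergence

We use the contraction principle, which underlies the convergence results for cyclic graphs in [6, 9].

**Lemma 2.** *If $\mathbb D$ is compact and $F$ is Lipschitz with constant $\lambda<1$ in the maximum norm, then every run converges to the unique fixpoint $f^*$ of $F$.*

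**Proof.** Banach's theorem provides $f^*$. A step of size $h$ multiplies the distance to $f^*$ by at most $1-h(1-\lambda)$. A continuous run satisfies
$$e^t\|f(t)-f^*\|\le\|w-f^*\|+\lambda\int_0^te^u\|f(u)-f^*\|\,du,$$
so Gronwall's inequality bounds the distance by $e^{-(1-\lambda)t}\|w-f^*\|$. ∎

**Theorem 1.** *There is a well-behaved modular semantics that satisfies all optional characteristics other than Franklin, and for which every run on every WASA converges.*

**Proof.** For a non-negative vector $v$ with sorted entries $v_{(1)}\ge v_{(2)}\ge\cdots$, let $\Omega(v)=\sum_j2^{-j}v_{(j)}$. This is an ordered weighted sum in the style of Yager [13]. It is symmetric, strictly increasing in each entry, unaffected by zero entries, and 1-Lipschitz in the maximum norm. On $\mathbb D=[-1,1]$ define
$$\alpha(g,d)=\Omega((g\circ d)^+)-\Omega((g\circ d)^-),\qquad \iota(s,w)=\frac{w+\tanh(s/3)}{1+w\tanh(s/3)}.$$
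Here $\circ$ is the entrywise product, and $v^+,v^-\ge0$ are the positive and negative parts of $v$.

The function $\alpha$ depends only on $g\circ d$. As a function of this vector it is continuous, symmetric and strictly increasing, ignores zero entries, and vanishes at $0$. This gives counting, symmetry, and all essential conditions on $\alpha$ except strengthening and weakening. Those two hold because $\Omega$ is symmetric and strictly increasing.

The function $\iota$ is continuous. It equals $\tanh(s/3+\operatorname{artanh}w)$ for $|w|<1$, and $\iota(s,\pm1)=\pm1$. This gives the essential conditions on $\iota$, resilience and stickiness.

Finally, $\alpha$ is 2-Lipschitz in $d$ and $\iota$ is $\frac13$-Lipschitz in $s$. Lemma 2 applies with $\lambda=\frac23$. ∎

## 5 Divergence

### 5.1 Specific Semantics

A *ring* consists of layers $1,\dots,N$, where $N\ge3$, and possibly some constants. The arguments of layer $j$ share their weight and their parents, which are constants or belong to layer $j-1$ (modulo $N$). Hence they have a common degree $z_j$ and a common target $F_j(z_{j-1})$.

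**Lemma 3.** *Consider a ring in which all $F_j$ are Lipschitz, $F_1$ is strictly decreasing, and $F_2,\dots,F_N$ are strictly increasing. Suppose that every $F_j$ fixes a point $\theta$ and is differentiable there, and that layers $2,\dots,N$ have weights below $\theta$. If*
$$\prod_{j=1}^N|F_j'(\theta)|>\cos(\pi/N)^{-N},\tag{1}$$
*then the ring is totally divergent.*

**Proof.** The map $F_N\circ\dots\circ F_1$ is decreasing, so $(\theta,\dots,\theta)$ is the only fixpoint of the ring.

Let $M$ be the geometric mean of the $|F_j'(\theta)|$. Choose $c_j>0$ with $c_j|F_j'(\theta)|=Mc_{j-1}$, where $c_0=c_N$. Put $y_j=c_j(\theta-z_j)$ for $1\le j\le N$, and extend this to all integers by $y_{j+N}=-y_j$. In these coordinates the target of $y_j$ is $\varphi_j(y_{j-1})$, where $\varphi_j(v)$ has the sign of $v$ and $\varphi_j(v)=Mv+o(|v|)$. We must show that $y$ does not tend to $0$.

Let $K$ be the closed set of those $y$ that have $N$ consecutive non-negative entries. Since $y_{j+N}=-y_j$, it suffices to have $N-1$ such entries. By the assumption on the weights, every run starts in $K\setminus\{0\}$.

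Suppose that $y_{l+1},\dots,y_{l+N}$ are non-negative and not all zero. After a step of any size, $y_{l+2},\dots,y_{l+N}$ are still non-negative. Moreover, before the step there is a $j$ with $y_j>0$ and $y_{j+1}\ge0$, so afterwards $y_{j+1}>0$. Thus discrete runs stay in $K\setminus\{0\}$. The continuous run stays in $K$ because it is the limit of its Euler approximations. It avoids $0$ by uniqueness of solutions.

Let $\omega=\exp(\pi\mathrm i/N)$ and $Z=\sum_{j=1}^N\omega^jy_j$. The summand is $N$-periodic, so for $y\in K$ we may sum over a window of non-negative entries. The directions $\omega^j$ in that window lie within the angle $\frac\pi2-\frac\pi{2N}$ of their bisector. Hence
$$|Z|\ge\sin\!\Big(\frac{\pi}{2N}\Big)\sum_{j=1}^N|y_j|\qquad(y\in K).$$
On $K$, the target of $Z$ is therefore $Z^*=M\omega Z+o(|Z|)$. By (1) we have $M\cos(\pi/N)>1$, so $\operatorname{Re}(\overline ZZ^*)\ge|Z|^2$ for all small $y\in K$. Consequently, in discrete and continuous runs alike, the positive quantity $|Z|$ does not decrease while $y$ is small. So $y$ cannot tend to $0$. ∎

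**Theorem 2.**

1. *Under quadratic energy semantics, all runs converge on WASAs of indegree at most 1. There is a totally divergent WASA of indegree 2 with 20 arguments.*
2. *Under Euler-based semantics, all runs converge on WASAs of indegree at most 4. There is a totally divergent WASA of indegree 5.*
3. *Under DF-QuAD, there is a totally divergent WASA of indegree 3 with 21 arguments.*

**Proof.** Convergence follows from Lemma 2 and the derivative bounds of [6]. For quadratic energy, $0\le\partial_s\iota\le0.65$. For Euler-based semantics, $0\le\partial_s\iota\le(1-w^2)/4<1/4$ if $w>0$, and $\partial_s\iota=0$ if $w=0$. In this case we apply Lemma 2 on $[0,1]^n$, which $F$ maps into $[0,1)^n$.

For divergence we use rings in which all of layer $N$ attacks all of layer 1, and all of layer $j-1$ supports all of layer $j$ for $2\le j\le N$. Note that $\cos(\pi/10)^{-10}<1.7$.

*Quadratic energy.* Take ten layers of two arguments, with weight $5/16$ in layer 1 and $1/16$ elsewhere. Then
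$$F_1(z)=\frac{5/16}{1+4z^2},\qquad F_j(z)=1-\frac{15/16}{1+4z^2}\quad(j\ge2).$$
These maps fix $\theta=1/4$, with derivatives $-2/5$ and $6/5$. As $\frac25(\frac65)^9>2$, Lemma 3 applies.

*Euler-based.* Take layers of five arguments and $\theta=1/2$. The equation $\iota(s,w)=1/2$ is equivalent to $we^s=1-2w^2$. It has a root $w\in(0,1/\sqrt2)$, at which
$$\partial_s\iota=\frac{1-2w^2}{4(1-w^2)}>0.$$
Use the root for $s=-5/2$ as the weight of layer 1, and the root for $s=5/2$ elsewhere. The latter is below $e^{-5/2}<0.1$, so $F_j'(\theta)>6/5$ for $j\ge2$. Since $\cos(\pi/N)^{-N}\to1$, condition (1) holds for large $N$.

*DF-QuAD.* Take ten layers of two arguments, with weight $4/9$ in layer 1 and $1/5$ elsewhere. Add a constant $3/8$ that attacks layers $2,\dots,10$. Then $F_1(z)=\frac49(1-z)^2$, and $F_j(z)=\iota(\frac58-(1-z)^2,\frac15)$ for $j\ge2$. These maps fix $\theta=1/4$, with derivatives $-2/3$ and $6/5$, so Lemma 3 applies again. ∎

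### 5.2 Semantics Based on Sum

For an arbitrary influence function no derivatives are available. We use a graph with a rotational symmetry instead.

**Theorem 3.** *Every well-behaved modular semantics based on sum has a totally divergent WASA.*

**Proof.** Choose $a>0$ in the interior of $\mathbb D$. The function $\varphi(s)=\iota(s,a)-\iota(-s,a)$ is continuous, odd and non-decreasing, and $\varphi(1)>0$.

Let $\rho$ be an argument of weight $a$ whose only parent is a supporting constant $a$. Its target is always $c=\iota(a,a)>a$. Add a constant $c$ and four arguments $z_0,\dots,z_3$ of weight $a$, and abbreviate
$$x=z_0-z_2+c-\rho,\qquad y=z_1-z_3.$$
Choose $0<r<\min(c-a,\varphi(1)/2)$ and an integer $k\ge1/r$. Give $z_0,z_1,z_2,z_3$ parents so that their aggregates are
$$k(x-y),\quad k(x+y),\quad -k(x-y),\quad -k(x+y),$$
respectively. Then $(x,y)$ starts at $(c-a,0)$ and evolves as in Definition 3, with $F$ replaced by
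$$\Phi(x,y)=\big(\varphi(k(x-y)),\ \varphi(k(x+y))\big).$$
The map $\Phi$ commutes with the rotation $(x,y)\mapsto(-y,x)$.

The origin is the only fixpoint of $\Phi$. Indeed, any other fixpoint can be rotated so that $x>0$ and $y\ge0$. Monotonicity of $\varphi$ then gives $y\ge x$, whence $x=\varphi(k(x-y))\le0$, a contradiction.

It remains to keep all runs away from the origin. Consider the norm
$$V(x,y)=\max(|x|+|y|/2,\ |x|/2+|y|),$$
which is invariant under the rotation. We claim that for each $v$ with $V(v)\ge r$ there is a linear functional $\Lambda\le V$ with
$$\Lambda(v)=V(v),\qquad \Lambda(\Phi(v))>r.$$
By rotation, assume $v=(x,y)\ge0$. Then $\Phi(v)=(X,Y)$ satisfies $Y\ge|X|$ and $Y\ge\varphi(1)$. If $x\ge y$, then $X\ge0$, and we take $\Lambda(x,y)=x+y/2$. Otherwise we take $\Lambda(x,y)=x/2+y$. In both cases $\Lambda(X,Y)\ge Y/2>r$.

By the claim, a step of any size preserves $V\ge r$. In a continuous run, whenever $V=r$ the corresponding $\Lambda$ has positive derivative, so $V>r$ immediately afterwards. Thus $V\ge r$ throughout every run. ∎

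### 5.3 Semantics Satisfying Franklin

Franklin amplifies small differences through telescoping. If closely spaced supporters each overtake the next of a series of constant attackers, all intermediate degrees cancel and one large difference remains.

**Theorem 4.** *Every well-behaved modular semantics satisfying Franklin has a WASA on which the standard run diverges. If $\mathbb D$ is compact, there is an $h_0\in(0,1)$ such that on this WASA all runs with step size $h\ge h_0$ diverge.*

**Proof.** Choose $0<a<b$ in the interior of $\mathbb D$. By Lemma 1 and compactness of $[a,b]$, there is an $\eta>0$ with
$$\iota(\alpha[\chi(b,a)],\theta)\ge\theta+2\eta,\qquad \iota(\alpha[\chi(a,b)],\theta)\le\theta-2\eta\qquad(\theta\in[a,b]).$$
Take an integer $k\ge(b-a)/\eta$ and put $\theta_j=a+j(b-a)/k$. For $0\le j<k$, let $z_j$ be an argument of weight $\theta_j$. Using constants, give all $z_j$ the profile
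$$\nu=\chi(b,a)-2\sum_{j=0}^{k-1}\chi(z_j,\theta_j).$$
Call a state *low* if $z_j\le\theta_j$ for all $j$, and *high* if $z_j\ge\theta_j+\eta$ for all $j$.

In a low state $\nu\ge\chi(b,a)$, so the target of $z_j$ is at least $\theta_j+2\eta$. In a high state
$$\sum_j\chi(z_j,\theta_j)\ge\sum_j\chi(\theta_{j+1},\theta_j)=\chi(b,a),$$
so $\nu\le\chi(a,b)$ and the target of $z_j$ is at most $\theta_j-2\eta$. The initial state is low, so the standard run alternates between low and high states.

If $\mathbb D$ has finite length $\ell$, put $h_0=1-\eta/\ell$. A step of size $h\ge h_0$ ends within $\eta$ of the target, so the alternation persists. ∎

This oscillation comes from overshooting, which small steps may remove. For small steps we use a long ring of cells instead. Each cell keeps itself switched on, switches on its successor, and switches off a cell far behind it. The appendix constructs such cells from the characteristics alone and proves the following.

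**Theorem 5.** *Consider a well-behaved modular semantics satisfying compactness and Franklin, and let $0<h_0<1$. There is a WASA on which all continuous runs and all runs with step size $h\le h_0$ diverge.*

Theorems 3, 4 and 5 together yield our main result.

**Theorem 6.** *No well-behaved modular semantics satisfying Franklin has a convergent standard run on every WASA. If such a semantics has a compact domain or is based on sum, it has a totally divergent WASA.*

**Proof.** The first claim is in Theorem 4, and the case of *sum* is Theorem 3. For compact $\mathbb D$, take the WASA and the number $h_0$ from Theorem 4. Form the disjoint union with the WASA that Theorem 5 provides for $h_0$. By independence, a run on the union restricts to a run on each part, and at least one of these diverges. ∎

Together with Theorem 1, this gives an exact criterion.

**Corollary 1.** *A set of optional characteristics is satisfied by some well-behaved modular semantics whose standard run converges on every WASA if and only if it does not contain Franklin. Among semantics with compact domain, the same holds for every other step size and for continuous runs.*

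## 6 Related Work

The closest work is [6], from which we take the framework and the characteristics. Its divergence theorem is the special case of Theorem 6 for *sum* and the standard run. Its semantics that converge on all graphs consider only the strongest supporter and the strongest attacker, and so violate counting. It also obtains the indegree threshold of quadratic energy semantics for the standard run.

Potyka introduced continuous runs in [7]. In [9] he extended them to Lipschitz modular semantics on $[0,1]$ and showed that they repair examples from the divergent family of [6]. Layered cycles with one attacking step already occur in [8], where the reported instances converge. Potyka and Booth [10] study convergence empirically on truth discovery graphs. We know of no earlier proof that a continuous run can diverge.

Alfano et al. [1] propose aggregation functions that deliberately violate Franklin, and give sufficient conditions for their convergence. Wang and Shen [12] obtain convergence on all graphs with bilateral semantics. These assign two degrees to each argument and so lie outside Definition 2.

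Oscillation in rings with negative feedback is classical in mathematical biology [4]. Condition (1) is the familiar secant condition for the instability of such rings. The invariant set in Lemma 3 is a simple case of the sign-change count of Mallet-Paret and Smith [5]. Our contribution in Section 5.1 is to realise this mechanism with argumentation graphs, where the starting point is tied to the weights, and for all step sizes at once. The ring of self-holding cells in the appendix borrows the idea of a ring counter from digital circuits.

## 7 Conclusion and Future Work

For well-behaved modular semantics, exact cancellation of attacks against supports already forces the standard run to diverge on some graph. On compact domains, and for *sum* on any domain, neither smaller steps nor continuous time restore convergence on all graphs. The remaining optional characteristics can all be kept.

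One case remains open. For non-compact domains and Franklin aggregation functions other than *sum*, we have proved divergence only for the standard run. Also, the graphs of Theorem 5 come from compactness arguments, and we give no bound on their size. Finally, it would be useful to find large classes of cyclic graphs on which continuous runs do converge, since this would explain their success in experiments.

## A Proofs

**Theorem 5.** *Consider a well-behaved modular semantics satisfying compactness and Franklin, and let $0<h_0<1$. There is a WASA on which all continuous runs and all runs with step size $h\le h_0$ diverge.*

Write $\mathbb D=[d_-,d_+]$, $\ell=d_+-d_-$ and $H=-\log(1-h_0)$. Fix $0<a<b<d_+$. For a profile $\nu$, put
$$I[\nu]=\iota(\alpha[\nu],a).$$
By Lemma 1, $I$ is monotone and $I[0]=a$. For a fixed number of parents, it is continuous in their degrees. The sequence $c_m=I[m\chi(b,a)]$ is non-decreasing and bounded, and $\gamma=(c_1-a)/2$ is positive.

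All choices below depend only on the semantics and on $h_0$, not on the run.

### A.1 A Common Form for All Runs

For a step size $h\le h_0$, let $\tau=-\log(1-h)\le H$ and $\kappa(u)=\tau\lfloor u/\tau\rfloor$. Interpolate the run by
$$f(k\tau+u)=e^{-u}f^k+(1-e^{-u})F(f^k)\qquad(0\le u\le\tau).$$
This traverses the segment from $f^k$ to $f^{k+1}$, so it converges if the run does. For a continuous run, let $\kappa(u)=u$. In both cases $\max(0,u-H)\le\kappa(u)\le u$. Define
$$\langle v\rangle(t)=\int_0^te^{u-t}\,v(\kappa(u))\,du.$$
This operator is linear and monotone, satisfies $0\le\langle1\rangle\le1$, and maps bounded convergent functions to convergent ones. Every argument satisfies
$$\text{degree}-\text{weight}=\langle\text{target}-\text{weight}\rangle.\tag{2}$$

A *gate* is an argument $z$ of weight $a$, together with a *reference* argument $r$ whose target is a fixed number $c\ge a$. For an *ordinary* gate, $r$ has weight $a$. For one *starting* gate, $r$ will be the constant $c$. In either case $r$ stays in $[a,d_+]$. We define

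- the *drive* $U=c-\text{target}(z)$,
- the *gap* $\Delta=r-z$,
- the *activity* $p=\langle\Delta\rangle$.

All three are at most $\ell$ in absolute value. By (2),
$$\Delta(t)=\Delta(0)e^{-t}+\langle U\rangle(t),\tag{3}$$
where $\Delta(0)=0$ for an ordinary gate and $\Delta(0)=c-a$ for the starting gate. Put $E(T)=4\ell e^{H-T/2}$. Every gate has the following properties.

- **(G1)** $p$ is $2\ell$-Lipschitz.
- **(G2)** Let $\delta\ge0$. If $U\ge-\delta$ at all times, then $\Delta\ge-\delta$ at all times, and $p(t)\ge e^{s-t}p(s)-\delta$ for $s\le t$.
- **(G3)** Let $t\ge T\ge2H$ and $|v|\le\ell$. If $U\ge v$ on $[t-T,t]$, then $p(t)\ge v-E(T)$. If $U\le v$ there, then $p(t)\le v+E(T)$.

These follow from the equations $\dot\Delta=U\circ\kappa-\Delta$ and $\dot p=\Delta\circ\kappa-p$, which hold piecewise. For (G3), integrating the first equation from $t-T+H$ gives $\Delta\ge v-E(T)/2$ on $[t-T/2,t]$. Integrating the second from $t-T/2+H$ then gives the lower bound. The upper bound is symmetric.

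### A.2 Sensors

Let $\theta$ lie in the interior of $\mathbb D$. An *upward sensor* at level $\theta$ on a gate $(z,r)$ is an argument of weight $\theta$ that is supported by $r$ and attacked by $z$. We write its degree as $\theta+\sigma$. A *downward sensor* has the two roles exchanged, and we write its degree as $\theta-\sigma$. In both cases $\sigma$ is its *displacement*.

**Lemma 4.** *Let $\Theta$ be a compact interval in the interior of $\mathbb D$, and let $\varepsilon>0$. There is an $\varepsilon'\in(0,\varepsilon)$ with the following property. If the gap of a gate is always at least $-\varepsilon'$, then every sensor on it with level in $\Theta$ satisfies, at all times,*
$$\sigma\ge-\varepsilon,\qquad p\le\varepsilon'\Rightarrow\sigma\le\varepsilon,\qquad p\ge\varepsilon\Rightarrow\sigma\ge\varepsilon'.$$

**Proof.** By (2), $\sigma=\langle\psi\rangle$, where $\psi$ is one of
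$$\iota(\alpha[\chi(r,z)],\theta)-\theta,\qquad \theta-\iota(\alpha[\chi(z,r)],\theta).$$
Both are continuous functions of $(\theta,r,z)$ on the compact set $\Theta\times[a,d_+]\times\mathbb D$. By Lemma 1, both have the sign of $\Delta=r-z$.

Hence $\Delta$ has a positive lower bound where $\psi\ge\varepsilon/2$, and $\psi$ has a positive lower bound where $\Delta\ge\varepsilon/2$. So there is a $K\ge1$ such that, whenever $\Delta\ge0$,
$$\psi\le\varepsilon/2+K\Delta,\qquad \Delta\le\varepsilon/2+K\psi.\tag{4}$$
By uniform continuity, choose $0<\varepsilon'\le\varepsilon/(2K)$ such that $\Delta\ge-\varepsilon'$ implies $\psi\ge-\varepsilon/(2K)$. Then (4) holds for all $\Delta\ge-\varepsilon'$. Applying $\langle\cdot\rangle$ gives
$$\sigma\ge-\varepsilon,\qquad \sigma\le\varepsilon/2+Kp,\qquad p\le\varepsilon/2+K\sigma,$$
and the claims follow. ∎

**Lemma 5.** *For every $\varepsilon>0$ there are an $\varepsilon^*\in(0,\varepsilon)$ and a finite family of sensors, half used as supporters and half as attackers, with the following property. On any gate whose gap is always at least $-\varepsilon^*$, the profile $\lambda$ of the family satisfies, at all times,*
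$$\lambda\le\chi(b,a),\qquad p\le\varepsilon^*\Rightarrow\lambda\ge0,\qquad p\ge\varepsilon\Rightarrow\lambda\le-2\chi(b,a).$$

We call this family a *ladder* for $\varepsilon$.

**Proof.** Apply Lemma 4 to $[a,b]$ and $\varepsilon$, obtaining $\varepsilon'$. Choose $k\ge2$ such that $\xi=(b-a)/(4k)\le\varepsilon'/7$. Apply Lemma 4 to $[a,b]$ and $\xi$, and let $\varepsilon^*$ be the resulting number.

Divide $[a,b)$ into blocks $[a_{j-1},a_j)$, where $a_j=a+4j\xi$ and $1\le j\le k$. For block $j$, use a downward sensor at level $a_j-\xi$ as a supporter, and an upward sensor at level $a_{j-1}+\xi$ as an attacker.

All displacements are at least $-\xi$. So the $j$-th pair contributes at most $\chi(a_j,a_{j-1})$, and $\lambda\le\chi(b,a)$.

If $p\le\varepsilon^*$, all displacements are at most $\xi$. Then each supporter is at least as strong as its attacker, and $\lambda\ge0$.

If $p\ge\varepsilon$, all displacements are at least $7\xi$. Then the $j$-th pair contributes at most $-\chi(a_j+4\xi,a_{j-1}-4\xi)$. This function is non-positive, and equals $-1$ on block $j$ and on the adjacent blocks. As $k\ge2$, every block is covered at least twice, so $\lambda\le-2\chi(b,a)$. ∎

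### A.3 The Graph

Choose $R\ge2H$ with $E(R)\le\gamma/2$. Using Lemma 5, put
$$\varepsilon_1=\gamma/4,\qquad \varepsilon_2=\varepsilon_1^*,\qquad \varepsilon_3=e^{-2R}\varepsilon_2/2,\qquad \varepsilon_4=\varepsilon_3^*,\qquad \delta=\varepsilon_4/2.$$
These five numbers are positive and strictly decreasing.

The graph has $N=3L$ *cells*, indexed modulo $N$, where $L$ will be chosen last. Cell $i$ contains a gate $x_i$ with drive $X_i$ and activity $q_i$, and a gate $y_i$ with drive $Y_i$ and activity $p_i$. The starting gate is $y_0$.

**Lemma 6.** *There are an $\varepsilon_5>0$, independent of $L$, and a choice of parents and references such that the following hold at all times.*

- **(X1)** $X_i\ge-\varepsilon_5$.
- **(X2)** $X_i\le0$ *if* $p_{i-1}\le\varepsilon_2$ *and* $p_i\le\varepsilon_4$.
- **(X3)** $X_i\ge\gamma$ *if* $p_{i-1}\ge\varepsilon_1$ *or* $p_i\ge\varepsilon_3$.
- **(Y1)** $Y_i\ge-\delta$.
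- **(Y2)** $Y_i\le\delta$ *if* $q_i\le\varepsilon_5$ *or* $q_{i+L}\ge\varepsilon_1$.
- **(Y3)** $Y_i\ge\gamma$ *if* $q_i\ge\varepsilon_1$ *and* $q_{i+L}\le\varepsilon_5$.

*Moreover, the initial gap of $y_0$ is at least $2\gamma$.*

**Proof.** *The gates $y_i$.* Let $C$ be the supremum of $I$ over all profiles. Every profile is at most some multiple of $\chi(d_+,d_-)$. By continuity, there are therefore an integer $M\ge1$ and an interval $[A,B]\supseteq[a,b]$ in the interior of $\mathbb D$ with
$$c:=I[M\chi(B,A)]\ge C-\delta.$$
Note that $c\ge c_1=a+2\gamma$. The reference of $y_0$ is the constant $c$, which gives the claim about its initial gap. The references of the other $y_i$ have weight $a$ and profile $M\chi(B,A)$.

A *comb* over $[A,B]$ consists of upward sensors at the levels $\theta_j=A+j(B-A)/k$, for $0\le j<k$. They are used as supporters, and each is paired with the constant $\theta_j$ as an attacker. Here $k$ is chosen so that the spacing is at most the number that Lemma 4 gives for $[A,B]$ and $\varepsilon_1$. The profile of the comb is
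$$\pi=\sum_j\chi(\theta_j+\sigma_j,\theta_j).$$
It is always at most $k\chi(d_+,d_-)$. It is at least $\chi(B,A)$ when all displacements are at least the spacing.

Next choose $[A',B']\supseteq[A,B]$ in the interior of $\mathbb D$ with
$$I[M\chi(B,A)-Mk\chi(d_+,d_-)+Mk\chi(B',A')]\ge c-\delta.\tag{5}$$
This is possible because the left side tends to $c$ as $A'\to d_-$ and $B'\to d_+$. Define a comb over $[A',B']$ in the same way, with its own number of sensors. Put both combs on every $x_i$, and call their profiles $\pi_i$ and $\pi_i'$. Give $y_i$ the profile
$$M\chi(B,A)-M\pi_i+Mk\,\pi'_{i+L}.$$

Write $\pi(\zeta)$ and $\pi'(\zeta)$ for the comb profiles when all displacements equal $\zeta$. Both vanish for $\zeta=0$. So we can choose a small $\zeta>0$ such that all degrees involved lie in $\mathbb D$ and
$$I[M\chi(B,A)-M\pi(\zeta)+Mk\,\pi'(-\zeta)]\ge c-\delta,\qquad I[Mk\,\pi'(\zeta)]\le a+\gamma.\tag{6}$$
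Let $\varepsilon_5$ be the least of the three numbers that Lemma 4 gives for $([A,B],\varepsilon_1)$, $([A',B'],\varepsilon_1)$ and $([A',B'],\zeta)$.

*The gates $x_i$.* Since $(c_m)$ converges, we can choose $m\ge1$ with $c_{3m}-c_m\le\varepsilon_5$. On every $y_i$ put a ladder for $\varepsilon_1$, with profile $\lambda_i$, and a ladder for $\varepsilon_3$, with profile $\lambda_i'$. Give $x_i$ the profile
$$m\big(\chi(b,a)+\lambda_{i-1}+\lambda_i'\big).$$
Its reference has the profile $m\chi(b,a)$, and hence the target $c_m$.

*Verification.* (Y1) holds because the target of $y_i$ is at most $C$. By (G2), the gap of $y_i$ is always at least $-\delta$, so Lemma 5 applies to all ladders. The profile of $x_i$ is therefore

- always at most $3m\chi(b,a)$, which gives (X1);
- at least $m\chi(b,a)$ under the hypothesis of (X2), which gives $X_i\le0$;
- at most $0$ under the hypothesis of (X3), which gives $X_i\ge c_m-a\ge\gamma$.

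By (X1) and (G2), the gap of $x_i$ is always at least $-\varepsilon_5$. So Lemma 4 applies to all combs, and in particular $\pi'_{i+L}\ge\pi'(-\zeta)$ at all times.

If $q_i\le\varepsilon_5$, then $\pi_i\le\pi(\zeta)$, and the first part of (6) gives $Y_i\le\delta$. If $q_{i+L}\ge\varepsilon_1$, then $\pi'_{i+L}\ge\chi(B',A')$, and (5) gives $Y_i\le\delta$. This proves (Y2).

Under the hypothesis of (Y3), we have $\pi_i\ge\chi(B,A)$ and $\pi'_{i+L}\le\pi'(\zeta)$. The second part of (6) then gives $Y_i\ge c-a-\gamma\ge\gamma$. ∎

Finally, choose $T\ge R$ with $E(T)<\min(\delta,\varepsilon_5)$. Put $\mu=(\varepsilon_2-\varepsilon_4)/(2\ell)$, and choose an integer $L$ with $(L-2)\mu\ge3T$. This completes the graph.

### A.4 Behaviour of a Cell

Fix a continuous run or a run with step size at most $h_0$. Cell $i$ is *clear* at time $t$ if $X_i\le0$ and $Y_i\le\delta$ throughout $[\max(0,t-T),t]$. For cell $0$ we also require $t\ge T$. A clear cell satisfies
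$$p_i(t)<\varepsilon_4,\qquad q_i(t)<\varepsilon_5.\tag{7}$$
For $t\ge T$ this follows from (G3). For $t<T$ both gates are ordinary, and (3) gives $p_i\le\delta$ and $q_i\le0$.

**Lemma 7.** *The following hold for time intervals contained in $[0,\infty)$.*

- **(a)** *If cell $i$ is clear at $s$ and $p_{i-1}\le\varepsilon_2$ on $[s,t]$, then cell $i$ is clear throughout $[s,t]$.*
- **(b)** *If $X_i\ge\gamma$ and $q_{i+L}\le\varepsilon_5$ on $[t-2R,t]$, then $p_i(t)\ge\varepsilon_1$.*
- **(c)** *If $p_i(s)\ge\varepsilon_2$, and $q_{i+L}\le\varepsilon_5$ on $[s,t]$, then $X_i\ge\gamma$ on $[s,t]$.*
- **(d)** *If $X_{i+L-1}\ge\gamma$ and $X_{i+L}\ge\gamma$ on $[t-3T,t]$, then cell $i$ is clear at $t$.*

**Proof.** (a) Suppose there is a first $u\in(s,t]$ with $p_i(u)=\varepsilon_4$ or $q_i(u)=\varepsilon_5$. Then (X2) and (Y2) apply on $[s,u]$, so the cell is clear at $u$. This contradicts (7). Hence (X2) and (Y2) apply on all of $[s,t]$.

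(b) By (G3), $q_i\ge\gamma/2\ge\varepsilon_1$ on $[t-R,t]$. By (Y3), $Y_i\ge\gamma$ there. Now apply (G3) again.

(c) By (Y1) and (G2), we have $p_i\ge2\varepsilon_3-\delta>\varepsilon_3$ on $[s,s+2R]$. Suppose there is a first $u\in(s+2R,t]$ with $p_i(u)=\varepsilon_3$. Then $X_i\ge\gamma$ on $[s,u]$ by (X3), so (b) gives $p_i(u)\ge\varepsilon_1$, a contradiction. Hence (X3) applies on all of $[s,t]$.

(d) By (G3), $q_{i+L-1}$ and $q_{i+L}$ are at least $\varepsilon_1$ on $[t-2T,t]$. By (Y2), $Y_{i-1}$ and $Y_i$ are at most $\delta$ there. By (G3), $p_{i-1}$ and $p_i$ are below $\varepsilon_4$ on $[t-T,t]$. So (X2) gives $X_i\le0$ on that interval. ∎

### A.5 The Travelling Pulse

**Proof of Theorem 5.** Put $t_{-1}=0$ and $J(n)=\max(N-1,n+L+1)$. We construct times $t_0,t_1,\dots$ such that, for every $n\ge0$,

1. $t_n\ge t_{n-1}+\mu$ and $p_n(t_n)=\varepsilon_2$;
2. the cells $n+1,\dots,J(n)$ are clear throughout $[t_{n-1},t_n]$.

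*Induction basis.* All activities vanish at time $0$. By (X2) and (Y2), the cells $1,\dots,N-1$ are clear then. By (3) and (Y1), the gap of $y_0$ is at least $2\gamma e^{-t}-\delta$. Since $\kappa(u)\le u$, this gives
$$p_0(1)\ge2\gamma/e-\delta>\varepsilon_2.$$
Let $t_0$ be the first time at which $p_0=\varepsilon_2$. Then $t_0\ge\mu$ by (G1). Applying Lemma 7(a) to the cells $1,\dots,N-1$ in turn gives property 2.

*Induction step.* Suppose that $t_0,\dots,t_n$ have been constructed. We first show that the cells $n+2,\dots,J(n+1)$ are clear at $t_n$. By property 2, only the cell $i=n+L+2$ needs attention, and only if $n\ge2L-2$.

In that case, let $j$ be $n+1-L$ or $n+2-L$. Modulo $N$, these two indices are $i+L-1$ and $i+L$. We have $p_j(t_j)=\varepsilon_2$. For every $k$ with $j<k\le n$, we have $k+1\le j+L\le J(k)$. So cell $j+L$ is clear throughout $[t_j,t_n]$, and Lemma 7(c) gives $X_j\ge\gamma$ on this interval. Its length is at least $(L-2)\mu\ge3T$. By Lemma 7(d), cell $i$ is clear at $t_n$.

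Cell $n+1$ is also clear at $t_n$, so $p_{n+1}(t_n)<\varepsilon_4$. Applying Lemma 7(a) in turn, the cells $n+2,\dots,J(n+1)$ remain clear for as long as $p_{n+1}\le\varepsilon_2$.

Suppose that $p_{n+1}$ never reaches $\varepsilon_2$ after $t_n$. Then the cells $n+L$ and $n+L+1$ remain clear forever. By Lemma 7(c) and (b), $p_n\ge\varepsilon_1$ from time $t_n+2R$ on. By (X3), $X_{n+1}\ge\gamma$ from then on. Lemma 7(b) now gives $p_{n+1}(t_n+4R)\ge\varepsilon_1>\varepsilon_2$, a contradiction.

So let $t_{n+1}$ be the first time after $t_n$ at which $p_{n+1}=\varepsilon_2$. Property 2 holds by the above, and $t_{n+1}\ge t_n+\mu$ by (G1). This completes the induction.

We have $t_n\to\infty$, and for every $k\ge1$,
$$p_0(t_{kN})=\varepsilon_2,\qquad p_0(t_{kN-1})<\varepsilon_4<\varepsilon_2.$$
Thus $p_0$ does not converge. If the run converged, so would the gap of $y_0$, and hence $p_0$. Therefore the run diverges. ∎
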